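\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cH{\mathcal H}
\def\cV{\mathcal V}
\def\cW{\mathcal W}
\def\cE{\mathcal E}
\def\eps{\varepsilon}
\def\Ext{{\textstyle\bigwedge}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Gaussian Waves and Delocalization of Eigenvectors for Noncomposite Polynomials in Randomly Rotated Matrices}
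\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a noncomposite polynomial, not necessarily self-adjoint, in two or more independently Haar-rotated bounded real diagonal matrices whose limiting eigenvalue distributions have no atoms. We work in the eigenbasis of the first matrix, and away from finitely many values of the spectral parameter. We show that any sufficiently likely property of Gaussian vectors with a rational variance profile holds, up to a polynomially small error, for all eigenvectors at once. Spectral edges are included, and nothing is assumed about subordination functions. Consequently any $m\geq K\log N$ coordinates of a unit eigenvector carry norm at least $m/(KN)$, unless the polynomial has the form $(x_1-t)Q+\mathrm{const}$. If the diagonal matrices have no outliers and their limiting laws satisfy an inverse-square divergence condition, we also bound all coordinates by $O(\sqrt{\log N/N})$ and prove that all approximate eigenvectors converge to a Gaussian wave with a deterministic profile.
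\end{abstract}

\tableofcontents

\section{Introduction}

Fix $k\geq2$. For each $N$, let $D_1,\ldots,D_k$ be deterministic real diagonal $N\times N$ matrices of norm at most $L$, whose eigenvalue distributions converge weakly to measures $\mu_1,\ldots,\mu_k$ \emph{without atoms}. We write $t_{ji}$ for the diagonal entries of $D_j$, and $c_i=t_{1i}$. Put $U_1=I_N$, let $U_2,\ldots,U_k$ be independent Haar unitary matrices, and set $a_j=U_jD_jU_j^*$. Given $P\in\C\langle x_1,\ldots,x_k\rangle$, we want to describe the eigenvectors of
\[
X_N=P(a_1,\ldots,a_k).
\]
The polynomial need not be self-adjoint. We assume that it involves at least two variables and is \emph{noncomposite}, that is, not of the form $f(Q)$ with $f\in\C[t]$ of degree at least two. Let $\Sigma_P$ be the set of $\lambda\in\C$ for which $P-\lambda$ is a product of two nonconstant polynomials. By Vol\v{c}i\v{c}'s free Bertini theorem \cite{Volcic}, $\Sigma_P$ is finite. We fix a compact set $\Lambda\subseteq\C\setminus\Sigma_P$. These assumptions are in force throughout.

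For a function $\sigma\geq0$, the \emph{Gaussian wave} $g_\sigma\in\C^N$ has independent centered complex Gaussian coordinates with $\E|g_\sigma(i)|^2=\sigma(c_i)/N$. Our main result, Theorem \ref{Main}, compares eigenvectors with the waves whose profile $\sigma$ lies in an explicit class of rational functions of bounded degree. It contains the following statement. For every $b>0$ there is a $K$ such that, if $N$ is large and $\cE_\sigma\subseteq\C^N$ are \emph{arbitrary} Borel sets with $\P(g_\sigma\notin\cE_\sigma)\leq N^{-K}$, then
\[
\P\Big(\text{every unit eigenvector with eigenvalue in $\Lambda$ is within $N^{-b}$ of }\bigcup_\sigma\cE_\sigma\Big)\geq1-N^{-b}.
\]

Delocalization then becomes a question about independent Gaussian variables. Suppose that $P$ is not of the form $(x_1-t)Q+\mathrm{const}$ with $|t|\leq L$. We show in Theorem \ref{Deloc} that, with high probability, all these eigenvectors satisfy
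\begin{equation}\label{IntroGaps}
\Big(\sum_{i\in S}|v(i)|^2\Big)^{1/2}\geq\frac{|S|}{KN}\qquad\text{for all $S\subseteq\{1,\ldots,N\}$ with }|S|\geq K\log N.
\end{equation}
For upper bounds we need a further condition. Call the sequence $D_j$ \emph{thick} if
\begin{equation}\label{Thick}
\max_i\dist(t_{ji},\supp\mu_j)\to0\qquad\text{and}\qquad\int\frac{\mu_j(ds)}{|s-t|^2}=\infty\quad\text{for all }t\in\supp\mu_j.
\end{equation}
The integral condition holds for the semicircle, arcsine, uniform and Cantor distributions, for example. When it fails, eigenvectors at the edge can localize even for the sum of a diagonal matrix and a Wigner matrix \cite{LS}. If $D_1$ is thick, we obtain
\begin{equation}\label{IntroSup}
\max_i|v(i)|^2\leq K\,\frac{\log N}{N}.
\end{equation}
Both \eqref{IntroGaps} and \eqref{IntroSup} have the same order as for a uniformly distributed unit vector.

If all the $D_j$ are thick, the profile is asymptotically determined by the eigenvalue. Theorem \ref{Wave} shows that almost surely, for all $\lambda\in\Lambda$ and all unit vectors with $\|(X_N-\lambda)v_N\|\to0$,
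\[
\frac1N\sum_{i=1}^N\delta_{(c_i,\sqrt N v_N(i))}\longrightarrow\mathrm{Law}\big(t,\sqrt{\sigma_\lambda(t)}\,g\big).
\]
Here $t$ has law $\mu_1$, $g$ is an independent standard complex Gaussian, and $\sigma_\lambda$ is deterministic. This is Berry's random wave prediction \cite{Berry} for the present model.

Our starting point is the work of Ho \cite{Ho}. For self-adjoint $P$ in two variables, Ho proved $|v(i)|^2\lesssim N^{-\alpha/12}\log N$, $\alpha<1$, together with a local law, under a regularity hypothesis on the boundary values of matrix-valued subordination functions. That hypothesis was left unverified for general $P$. For the sum, delocalization goes back to Kargin \cite{Kargin}, and the bulk bound $N^{-1+\eps}$ is due to Bao, Erd\H{o}s and Schnelli \cite{BES}. Products were treated by Ding and Ji \cite{DJ}. For self-adjoint polynomials in Wigner matrices, Erd\H{o}s, Kr\"uger and Nemish \cite{EKN} proved the optimal local law under stability conditions. Guionnet, Huang and Wang \cite{GHW} recently proved bulk universality for noncomposite ones, also using the free Bertini theorem. All these works estimate resolvents. We neither use nor prove a local law.

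Estimates of the type \eqref{IntroGaps} are known as no-gaps delocalization. Rudelson and Vershynin \cite{RV} introduced them for matrices with essentially independent entries; sharper bounds for non-Hermitian matrices of that kind are in \cite{LO,LT}. The model for Theorem \ref{Wave} is the theorem of Backhausz and Szegedy \cite{BS} on almost eigenvectors of random regular graphs, extended by Dembo and McKenzie \cite{DM}. Those results concern weak limits, which do not see individual coordinates.

The proof is a first moment computation. After linearization, an eigenvector is a point in the intersection of $k$ randomly rotated subspaces of $\C^n\otimes\C^N$. We weight nearby points by a determinant, and bound the expected weight pointwise by a Gaussian density, losing only a power of $N$. The $n\times n$ precision matrices of this density take the place of the subordination functions. Related volume computations, on the exponential scale, appear in Austin's annealed entropy \cite{Austin}. Our determinant bound uses the duality behind Zirnbauer's color-flavor transformation \cite{Zirnbauer}. The use of highest weight vectors and polynomial dimension bounds to dominate an invariant object by a mixture is borrowed from quantum information theory \cite{KW,CKR}.

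Section 2 collects what we need about Gaussian vectors, the exterior algebra and linearization. Section \ref{Sum} proves the comparison theorem for arbitrary subspaces, and Section \ref{Results} applies it to polynomials.

\section{Preliminary}

\subsection{Gaussian Vectors}

All Gaussian vectors are centered and circularly symmetric.

\begin{lemma}\label{Gauss}
Let $g$ be a Gaussian vector in $\C^m$ with covariance $\Sigma$, and let $s>0$, $0<\theta\leq1$.
\begin{enumerate}
\item If $\Sigma\geq s$, then $\P(\|g\|^2\leq\theta sm)\leq(e\theta)^m$.
\item If $\Sigma\leq s$ and $\|O\|\leq1$, then $\P(|\langle g,Og\rangle-\Tr O\Sigma|>\theta sm)\leq4e^{-c\theta^2m}$, where $c>0$ is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
A sum of $m$ independent standard exponential variables is at most $u$ with probability at most $u^m/m!$. This gives (1). For (2), diagonalize the real and imaginary parts of $\Sigma^{1/2}O\Sigma^{1/2}$ and apply Bernstein's inequality.
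\end{proof}

Let $\omega\geq0$ be an operator that is positive definite on a subspace $V$. We write $\det_V\omega$ for the determinant of its compression to $V$, and $\omega_V^{-1}$ for the inverse of the compression, extended by zero on $V^\perp$. Then
\begin{equation}\label{Var}
\langle u,\omega_V^{-1}u\rangle=\max_{\phi\in V}\big(2\Re\langle u,\phi\rangle-\langle\phi,\omega\phi\rangle\big),
\end{equation}
and $\omega_V^{-1}$ is the covariance of the Gaussian density
\[
\gamma_{V,\omega}(\xi)=\pi^{-\dim V}\,{\det}_V(\omega)\,e^{-\langle\xi,\omega\xi\rangle},\qquad\xi\in V.
\]

An element $\xi$ of $\cH=\C^n\otimes\C^N$ has $N$ rows $\xi(i)\in\C^n$ and $n$ columns in $\C^N$. Matrices $\omega\in M_n(\C)$ and $U\in U(N)$ act on $\cH$ as $\omega\otimes I_N$ and $I_n\otimes U$. We put
\[
\Gamma(\xi)=\frac1N\sum_{i=1}^N\xi(i)\xi(i)^*\in M_n(\C),\qquad|\xi|=N^{-1/2}\|\xi\|,
\]
so that $\langle\xi,\omega\xi\rangle=N\Tr\omega\Gamma(\xi)$. Distances in $\cH$ refer to the norm $|\cdot|$. The level sets of the Gram matrix $\Gamma$ are the $U(N)$-orbits. By the complex Wishart formula, for $N\geq n$ the image of Lebesgue measure under $\Gamma$ is
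\begin{equation}\label{Wishart}
\frac{(\pi N)^{nN}}{\pi^{n(n-1)/2}\prod_{p=1}^n(N-p)!}\,(\det\Gamma)^{N-n}\,d\Gamma.
\end{equation}

\subsection{The Exterior Algebra}

For an operator $A$ on $\cH$, let $\Ext A$ be the induced operator on the full exterior algebra $\Ext\cH$. The map $A\mapsto\Ext A$ is multiplicative and preserves positivity, and $\Tr\Ext A=\det(1+A)$. Skew Howe duality \cite{Howe} is the orthogonal decomposition
\begin{equation}\label{HoweDual}
\Ext\cH=\bigoplus_{N\geq\nu_1\geq\cdots\geq\nu_n\geq0}W_\nu\otimes\mathcal M_\nu.
\end{equation}
Here $(\pi_\nu,W_\nu)$ is the irreducible representation of $GL_n(\C)$ with highest weight $\nu$, and $\mathcal M_\nu$ is the irreducible representation of $U(N)$ whose highest weight is the transposed partition. There are at most $(N+1)^n$ summands. The Weyl dimension formula gives $\dim W_\nu\leq(N+n)^{n^2}$, and the hook content formula gives
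\begin{equation}\label{Dim}
\dim\mathcal M_\nu=\prod_{p<q}(\nu_p-\nu_q+q-p)\prod_{p=1}^n\frac{(N+p-1)!}{(\nu_p+n-p)!\,(N-\nu_p+p-1)!}\geq(N+n)^{-n^2}\prod_{p=1}^n\binom N{\nu_p}.
\end{equation}
We also use the following consequence of the interlacing branching rule \cite[Chapter 8]{GW}. If an irreducible representation of $U(N)$ has a nonzero $U(N-n)$-fixed vector, then its highest weight has at most $n$ positive and at most $n$ negative entries.

\subsection{Linearization}\label{Linear}

Let $R=\C\langle x_1,\ldots,x_k\rangle$, with the words as an orthonormal basis. Let $\ell=\deg P$, let $R_\ell$ be the space of polynomials of degree at most $\ell$, and put $r=\dim R_{\ell-1}$. Since $R_\ell=\C\oplus\bigoplus_jx_jR_{\ell-1}$, we have $\dim R_\ell=1+kr$.

Let $I\subseteq R_\ell$ be a subspace, and let $\cW$ be a set of words that forms a basis of $R_\ell/I$. We identify $\C^{\cW}$ with the space of linear functionals on $R_\ell$ that vanish on $I$. For $t\in\R$, define $T_j(t):\C^{\cW}\to\C^r$ by
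\[
T_j(t)\phi=\big(\phi(x_ju)-t\phi(u)\big)_u,
\]
where $u$ runs over the words of length less than $\ell$. The \emph{frame} of $v\in\C^N$ is
\[
\hat v=\sqrt N\,\big(w(a)v\big)_{w\in\cW}\in\C^{\cW}\otimes\C^N.
\]

\begin{lemma}\label{Rows}
If $\|f(a)v\|\leq\delta\|f\|$ for all $f\in I$, then the rows $\phi_i$ of $U_j^*\hat v$ satisfy
\[
\frac1N\sum_i\|T_j(t_{ji})\phi_i\|^2\leq C\delta^2.
\]
Here $C$ depends only on $k,\ell,L$ and the norm of the projection $f\mapsto\tilde f$ onto $\operatorname{span}\cW$ along $I$.
\end{lemma}
\begin{proof}
We have $\phi_i(f)=\sqrt N\,(U_j^*\tilde f(a)v)(i)$. So the left side equals $\sum_u\|(\widetilde{x_ju}-x_j\tilde u)(a)v\|^2$. Now $\widetilde{x_ju}-x_j\tilde u=(\widetilde{x_ju}-x_ju)+x_j(u-\tilde u)$, and both brackets lie in $I$.
\end{proof}

We will combine this lemma with the fact that $\dist(\phi,\ker T)\leq C\|T\phi\|$ uniformly over any compact set of matrices $T$ of the same rank. The second part of the next lemma is a case of the Schreier--Lewin count for one-sided ideals \cite{Lewin}.

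\begin{lemma}\label{Algebra}
Let $\lambda\notin\Sigma_P$.
\begin{enumerate}
\item If $I=\C(P-\lambda)$, then $T_j(t)$ has rank $r$ for all $j$ and $t$.
\item Suppose that $I\supsetneq\C(P-\lambda)$, that $1\notin I$, and that $I'=I\cap R_{\ell-1}$ satisfies $x_jI'\subseteq I$ for all $j$. Put $h=\dim R_\ell/I$ and $h'=\dim R_{\ell-1}/I'$. Then $T_j(t)$ has rank $h'$ for all but finitely many $t$, and $h'\leq h<kh'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The transpose of $T_j(t)$ is the map $u\mapsto(x_j-t)u$ from $R_{\ell-1}$ to $R_\ell/I$. In case (1), a nonzero kernel would give $P-\lambda=(x_j-t)u$ for some $u$. Since $\lambda\notin\Sigma_P$, $u$ would be constant, and $P$ would involve only $x_j$.

In case (2), the transpose factors through $R_{\ell-1}/I'$, which embeds in $R_\ell/I$. On this space it is injective for large $|t|$, hence for all but finitely many $t$. Let $J=\bigoplus_jx_jI'\subseteq I$. Then
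\[
kh'-h=\dim I-k\dim I'-1=\dim(I/J)-1.
\]
Suppose that $\dim(I/J)\leq1$, and let $q$ be a nonzero element of $I$ of least degree. Since $\deg\sum_jx_ju_j=1+\max_j\deg u_j$, we have $q\notin J$. So every nonzero $f\in I$ can be written as $\alpha q+\sum_jx_ju_j$ with $u_j\in I$ and $\deg u_j<\deg f$. By induction on the degree, $I\subseteq Rq$. Thus $q$ is a nonconstant right factor of $P-\lambda$. This forces $\deg q=\ell$ and $I=\C q$, a contradiction.
\end{proof}

Unless stated otherwise we use the following \emph{standard linearization}. We take $I=\C(P-\lambda)$ with $\lambda\in\Lambda$, and we let $\cW$ consist of all words of length at most $\ell$, except one fixed word of length $\ell$ that occurs in $P$. Thus $n=|\cW|=kr$, the frame does not depend on $\lambda$, and its column indexed by the empty word $\emptyset$ is $\sqrt Nv$. Put
\[
E_j(\lambda,t)=\ker T_j(t)\subseteq\C^n,\qquad V_j(\lambda)=\{\xi\in\cH:\xi(i)\in E_j(\lambda,t_{ji})\text{ for all }i\}.
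\]
By Lemma \ref{Algebra}(1), $\dim E_j(\lambda,t)=n-r$, and the orthogonal projection onto $E_j(\lambda,t)$ is Lipschitz on $\Lambda\times[-L,L]$. Together with Lemma \ref{Rows}, this gives
\begin{equation}\label{Standard}
\sum_j\codim V_j(\lambda)=nN,\qquad\dist\big(U_j^*\hat v,V_j(\lambda)\big)\leq C\|(X_N-\lambda)v\|.
\end{equation}

\section{The Unitarily Invariant Model}

\subsection{Sums of $M_n(\C)$-valued Matrices}\label{Sum}

In this subsection $n$ is arbitrary, $N\geq2n$, and $U$ is Haar distributed on $U(N)$. The letter $C$ denotes constants that depend only on $n$, $k$ and, where it occurs, $M\geq1$.

\begin{lemma}\label{Det}
For every positive definite $Z\in M_n(\C)$ there is a probability measure $\mathbf m_Z$ on $\{Y\in M_n(\C):0\leq Y\leq Z\}$ such that, for all operators $A,B\geq0$ on $\cH$,
\[
\E\det(A+UBU^*)\leq\frac{N^C}{(\det Z)^N}\int\det(A+Y)\det(B+Z-Y)\,\mathbf m_Z(dY).
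\]
Here $\det Z$ is the $n\times n$ determinant. Consequently, for $A_1,\ldots,A_k\geq0$ there are $Y_j\geq0$ in $M_n(\C)$ with $\sum_jY_j=(k-1)Z$ and
\begin{equation}\label{DetK}
\E\det\Big(\sum_jU_jA_jU_j^*\Big)\leq\frac{N^C}{(\det Z)^{(k-1)N}}\prod_j\det(A_j+Y_j).
\end{equation}
\end{lemma}
\begin{proof}
Multiplying $A$ and $B$ on both sides by $Z^{-1/2}$, which commutes with $U$, reduces the first claim to $Z=1$. By continuity we may assume $A>0$. Compress $\Ext(A^{-1})$ and $\Ext B$ to $W_\nu\otimes\mathcal M_\nu$ and take partial traces over $\mathcal M_\nu$. This gives operators $A_\nu,B_\nu\geq0$ on $W_\nu$. The $\mathcal M_\nu$ are pairwise inequivalent, so Schur's lemma yields
\begin{equation}\label{Schur}
\E\det(A+UBU^*)=\det A\cdot\E\Tr\Ext(A^{-1}UBU^*)=\det A\sum_\nu\frac{\Tr A_\nu B_\nu}{\dim\mathcal M_\nu}.
\end{equation}

Fix $\nu$. Let $w\in W_\nu$ be a unit highest weight vector, and put $w_u=\pi_\nu(u)w$ for $u\in U(n)$. Since $\int w_uw_u^*\,du=1/\dim W_\nu$, the Cauchy--Schwarz inequality gives, for $f,f'\in W_\nu$,
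\[
|\langle f,f'\rangle|^2\leq(\dim W_\nu)^2\int|\langle f,w_u\rangle|^2|\langle w_u,f'\rangle|^2\,du.
\]
Writing $A_\nu$ and $B_\nu$ as sums of positive operators of rank one, we deduce
\begin{equation}\label{Coherent}
\Tr A_\nu B_\nu\leq(\dim W_\nu)^2\int\langle w_u,A_\nu w_u\rangle\langle w_u,B_\nu w_u\rangle\,du.
\end{equation}

Let $Y=u\operatorname{diag}(y_1,\ldots,y_n)u^*$ with $0<y_p<1$. Then $w_u$ is an eigenvector of the positive operators $\pi_\nu(Y)$ and $\pi_\nu((1-Y)^{-1})$. Expanding along \eqref{HoweDual} and discarding nonnegative terms, we get
\begin{align*}
\det(A+Y)&=\det A\cdot\Tr\Ext(A^{-1}Y)\geq\det A\cdot\langle w_u,A_\nu w_u\rangle\prod_py_p^{\nu_p},\\
\det(B+1-Y)&=\prod_p(1-y_p)^N\cdot\Tr\Ext\big((1-Y)^{-1}B\big)\geq\langle w_u,B_\nu w_u\rangle\prod_p(1-y_p)^{N-\nu_p}.
\end{align*}
These lower bounds extend by continuity to $0\leq y_p\leq1$. Take $y_p=\nu_p/N$. Then
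\[
\binom N{\nu_p}y_p^{\nu_p}(1-y_p)^{N-\nu_p}\geq\frac1{N+1},
\]
because the left side is the largest of $N+1$ binomial probabilities. By \eqref{Dim} and \eqref{Coherent}, the contribution of $\nu$ to \eqref{Schur} is at most $N^C\int\det(A+Y)\det(B+1-Y)\,du$. So we may take for $\mathbf m_1$ the law of $Y$ when $\nu$ and $u$ are uniform.

For \eqref{DetK}, integrate out $U_k,\ldots,U_2$ in turn, with $B=A_j$, each time absorbing $Y$ into $A_1$. This is legitimate because $\mathbf m_Z$ does not depend on $A$ and $B$. Finally, bound the resulting integral by the maximum of the integrand.
\end{proof}

Prescribing $U$ on $n$ vectors can increase the expected determinant only by a power of $N$.

\begin{lemma}\label{Decouple}
For $A,B\geq0$, $\eta\in\cH$ and any Borel function $\psi\geq0$ on $\cH$,
\[
\E\big[\det(A+UBU^*)\,\psi(U\eta)\big]\leq N^C\,\E\det(A+UBU^*)\;\E\,\psi(U\eta).
\]
\end{lemma}
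\begin{proof}
The function $\Phi(U)=\det(A+UBU^*)\geq0$ is a linear combination of matrix coefficients of $\Ext\cH\otimes\overline{\Ext\cH}$, whose $U(N)$-weights lie in $[-n,n]^N$. Choose an $n$-dimensional subspace of $\C^N$ containing the columns of $\eta$, and let $G_0\cong U(N-n)$ be its pointwise stabilizer. Put $\Phi_0(U)=\int_{G_0}\Phi(UU')\,dU'$. Then $\E\Phi_0=\E\Phi$ and $\E[\Phi_0\,\psi(U\eta)]=\E[\Phi\,\psi(U\eta)]$.

Only irreducible constituents with a $G_0$-fixed vector contribute to $\Phi_0$. By the branching rule there are at most $(n+1)^{2n}$ types of these. Each occurs in $(\C^N)^{\otimes p}\otimes(\overline{\C^N})^{\otimes q}$ for some $p,q\leq n^2$. Hence $\Phi_0$ lies in a translation invariant space of functions of dimension $d\leq(n+1)^{2n}N^{4n^2}$. The reproducing kernel of such a space equals $d$ on the diagonal, so
\[
\|\Phi_0\|_\infty^2\leq d\,\|\Phi_0\|_2^2\leq d\,\|\Phi_0\|_\infty\|\Phi_0\|_1.
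\]
Thus $\Phi_0\leq d\,\E\Phi$ everywhere.
\end{proof}

\begin{lemma}\label{Orbit}
If $M^{-1}\leq\Gamma(\eta)\leq M$ and $\beta\geq1$, then for every $\zeta\in\cH$,
\[
\E\,e^{-\beta\|\zeta-U\eta\|^2}\leq(N\beta)^C(e\beta)^{-nN}\big(\det\Gamma(\eta)\big)^{-N}.
\]
\end{lemma}
\begin{proof}
Projecting $\zeta$ onto the ball of radius $|\eta|$ does not increase any distance $\|\zeta-U\eta\|$, so we may assume $|\zeta|\leq|\eta|$. The function $H(\eta')=\E\,e^{-\beta\|\zeta-U\eta'\|^2}$ depends only on $\Gamma(\eta')$, and its integral over $\cH$ is $(\pi/\beta)^{nN}$.

Write $\Gamma=\Gamma(\eta)$, and let $\Gamma'$ be Hermitian with $\|\Gamma'-\Gamma\|\leq(2MN\beta)^{-1}$. The vector $\eta'=\Gamma'^{1/2}\Gamma^{-1/2}\eta$ has Gram matrix $\Gamma'$, and
\[
|\eta'-\eta|=\|\Gamma'^{1/2}-\Gamma^{1/2}\|_{HS}\leq C/(N\beta).
\]
Hence $H\geq H(\eta)/C$ on the set of all vectors with such a Gram matrix. By \eqref{Wishart} and Stirling's formula, this set has volume at least $(N\beta)^{-C}(\pi e)^{nN}(\det\Gamma)^N$. Comparing with the integral of $H$ proves the lemma.
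\end{proof}

Now let $V_1,\ldots,V_k$ be deterministic subspaces of $\cH$, and let $\cV$ be their external direct sum, with elements $z=(\xi_1,\ldots,\xi_k)$. For a tuple $\omega=(\omega_1,\ldots,\omega_k)$ of positive definite $n\times n$ matrices, we write $\gamma_\omega(z)=\prod_j\gamma_{V_j,\omega_j}(\xi_j)$, and use the same symbol for the corresponding measure on $\cV$. We call $\omega$ \emph{$K$-admissible} if
\[
0<\omega_j\leq K\qquad\text{and}\qquad\frac1N\Tr(\omega_j)_{V_j}^{-1}\leq K\qquad\text{for all }j.
\]

\begin{theorem}\label{Subspaces}
There is a $K=K(n,k,M)$ with the following property. Let $N\geq K$, $\tau,\rho\in(0,1/K]$ and $\eps>0$, and suppose that $\sum_j\codim V_j=nN$. For each $K$-admissible $\omega$, let $\cE_\omega\subseteq\cV$ be a Borel set with $\gamma_\omega(\cE_\omega)\geq1-\eps$. Then the following holds outside an event of probability at most $(N/\tau\rho)^Ke^{K\tau N}\eps$. For every $\xi\in\cH$ with
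\begin{equation}\label{Hyp}
M^{-1}\leq\Gamma(\xi)\leq M,\qquad\max_j\dist(U_j^*\xi,V_j)\leq\tau^{3/2}\rho,
\end{equation}
there are a $K$-admissible $\omega$ and a point $(\xi_1,\ldots,\xi_k)\in\cE_\omega$ such that
\begin{equation}\label{Concl}
\max_j|\xi_j-U_j^*\xi|\leq\rho,\qquad\sum_j\omega_j\geq(k-1)\Gamma(\xi_1)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
Put $m=\dim\cV=(k-1)nN$ and $\beta=8kn/(\tau\rho)^2$. We write $\Theta$ for any factor of the form $(N/\tau\rho)^Ce^{C\tau N}$. Define $J:\cV\to\cH$ by $Jz=\sum_jU_j\xi_j$, and let $Q=1-J^*J/k$. Then
\begin{equation}\label{Square}
\sum_j\|\zeta-U_j\xi_j\|^2=k\|\zeta-Jz/k\|^2+\langle z,Qz\rangle,\qquad\zeta\in\cH.
\end{equation}
In particular $Q\geq0$. We consider the random weight
\[
p(z)=(\beta/\pi)^m\det(Q+\tau^2)\,e^{-\beta\langle z,Qz\rangle}
\]
on the deterministic set
\[
\mathcal T=\big\{z\in\cV:(2M)^{-1}\leq\Gamma(\xi_j)\leq2M\text{ and }\|\Gamma(\xi_j)-\Gamma(\xi_1)\|\leq\tau\text{ for all }j\big\}.
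\]

\emph{Step 1: each $\xi$ satisfying \eqref{Hyp} carries weight.} Let $\Pi_j$ be the orthogonal projection onto $V_j$, and put $z_0=(\Pi_jU_j^*\xi)_j$. Taking $\zeta=\xi$ in \eqref{Square} gives $\langle z_0,Qz_0\rangle\leq kN\tau^3\rho^2$. By Markov's inequality, the symmetric set
\[
\mathcal Z=\{y\in\cV:\beta\langle y,(Q+\tau^2)y\rangle\leq2m\}
\]
has measure at least $1/2$ for the Gaussian law with covariance $(\beta(Q+\tau^2))^{-1}$. Pairing $y$ with $-y$ and using $\cosh\geq1$, we get
\begin{equation}\label{Lower}
\int_{z_0+\mathcal Z}p\geq e^{-\beta\langle z_0,Qz_0\rangle}\int_{\mathcal Z}p\geq\tfrac12e^{-8k^2n\tau N}.
\end{equation}
For $y\in\mathcal Z$ we have $|y|\leq\rho/2$ and $\langle y,Qy\rangle\leq N\tau^2\rho^2/4$. So, if $K$ is large, every $z\in z_0+\mathcal Z$ satisfies $|\xi_j-U_j^*\xi|\leq\rho$ and $\langle z,Qz\rangle\leq N\tau^2\rho^2$. The latter gives $|U_j\xi_j-\xi_1|\leq2\tau\rho$. Hence $z_0+\mathcal Z\subseteq\mathcal T$.

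\emph{Step 2: the expected weight is at most Gaussian.} Fix $z\in\mathcal T$ and put $\Gamma=\Gamma(\xi_1)$. Since $JJ^*=\sum_jU_j\Pi_jU_j^*$, Sylvester's determinant identity gives
\[
\det(Q+\tau^2)=(1+\tau^2)^{m-nN}k^{-nN}\det\Big(\sum_jU_j(\Pi_j^\perp+\tau^2)U_j^*\Big).
\]
Also, $\langle z,Qz\rangle$ depends on $U_j$ only through $U_j\xi_j$. By Lemma \ref{Decouple}, we can replace $U_2,\ldots,U_k$ in the determinant by independent copies, one at a time. Thus
\begin{equation}\label{Split}
\E\,p(z)\leq N^C(\beta/\pi)^m\;\E\det(Q+\tau^2)\;\E\,e^{-\beta\langle z,Qz\rangle}.
\end{equation}

Apply \eqref{DetK} with $Z=\tau\Gamma^{-1}$, and call the resulting matrices $\tau Y_j$. Then $Y_j\geq0$ and $\sum_jY_j=(k-1)\Gamma^{-1}$. Put $\omega_j=Y_j+\tau$. Fischer's inequality for the decomposition $V_j\oplus V_j^\perp$ gives
\[
\det(\Pi_j^\perp+\tau\omega_j)\leq e^{C\tau N}\tau^{\dim V_j}\,{\det}_{V_j}\omega_j.
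\]
The powers of $\tau$ cancel in \eqref{DetK}, because $\sum_j\dim V_j=m$. Therefore
\begin{equation}\label{First}
\E\det(Q+\tau^2)\leq\Theta\,k^{-nN}(\det\Gamma)^{(k-1)N}\prod_j{\det}_{V_j}\omega_j.
\end{equation}

By \eqref{Square},
\[
e^{-\beta\langle z,Qz\rangle}=(k\beta/\pi)^{nN}\int_{\cH}\prod_je^{-\beta\|\zeta-U_j\xi_j\|^2}\,d\zeta.
\]
Bound the expectations of the factors with $j\geq2$ by Lemma \ref{Orbit}, and then integrate the first factor. Since $\det\Gamma(\xi_j)\geq e^{-C\tau}\det\Gamma$, we obtain
\begin{equation}\label{Second}
\E\,e^{-\beta\langle z,Qz\rangle}\leq\Theta\,k^{nN}(e\beta)^{-m}(\det\Gamma)^{-(k-1)N}.
\end{equation}
Finally, $\sum_j\langle\xi_j,\omega_j\xi_j\rangle=N\sum_j\Tr\omega_j\Gamma(\xi_j)\leq m+C\tau N$. Inserting \eqref{First} and \eqref{Second} into \eqref{Split}, we conclude that
\begin{equation}\label{Upper}
\E\,p(z)\leq\Theta\,(\pi e)^{-m}\prod_j{\det}_{V_j}\omega_j\leq\Theta\,\gamma_\omega(z).
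\end{equation}

\emph{Step 3: reduction to finitely many admissible tuples.} We have
\[
\frac d{ds}\log\gamma_{V_j,\omega_j+s}(\xi_j)=\Tr(\omega_j+s)_{V_j}^{-1}-\|\xi_j\|^2,\qquad\|\xi_j\|^2\leq2MnN.
\]
Replace $\omega_j$ by $\omega_j+s$, where $s\geq0$ is the least number for which the trace is at most $2MnN$. Then $s\leq1$, and $\gamma_\omega(z)$ does not decrease. Next, round each $\omega_j$ up to a matrix between $\omega_j$ and $\omega_j+1/N$ in a fixed set of at most $N^C$ matrices. This decreases $\gamma_\omega(z)$ by at most a constant factor, and it does not increase the trace. So for large $K$ there is a deterministic set $\mathcal N$ of at most $N^C$ admissible tuples with the following property: for every $z\in\mathcal T$, some $\omega\in\mathcal N$ satisfies both $\E\,p(z)\leq\Theta\gamma_\omega(z)$ and $\sum_j\omega_j\geq(k-1)\Gamma(\xi_1)^{-1}$.

\emph{Step 4: conclusion.} Let $\mathcal B$ be the set of $z\in\mathcal T$ for which no $\omega\in\mathcal N$ satisfies both $z\in\cE_\omega$ and $\sum_j\omega_j\geq(k-1)\Gamma(\xi_1)^{-1}$. By Step 3,
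\[
\E\int_{\mathcal B}p\leq\Theta\sum_{\omega\in\mathcal N}\gamma_\omega(\cV\setminus\cE_\omega)\leq\Theta\,\eps.
\]
By Markov's inequality, $\int_{\mathcal B}p<\frac12e^{-8k^2n\tau N}$ outside an event of probability $\Theta\eps$. In that case \eqref{Lower} shows that none of the sets $z_0+\mathcal Z$ is contained in $\mathcal B$. Any point of $(z_0+\mathcal Z)\setminus\mathcal B$ satisfies \eqref{Concl}.
\end{proof}

\subsection{Main Results}\label{Results}

From now on constants may depend on $P$, $\Lambda$, $L$ and the sequences $D_j$.

\subsubsection{A Gaussian Comparison Theorem for Polynomials}

By \eqref{Standard}, Theorem \ref{Subspaces} applies to the frame of an eigenvector once its Gram matrix is bounded below. We prove this bound by using the same theorem for a smaller linearization.

\begin{proposition}\label{Nondeg}
There is an $M$ such that, for large $N$ and with probability at least $1-e^{-N/M}$, every unit vector $v$ with $\min_{\lambda\in\Lambda}\|(X_N-\lambda)v\|\leq1/M$ satisfies $M^{-1}\leq\Gamma(\hat v)\leq M$.
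\end{proposition}
\begin{proof}
The upper bound holds because $\|a_j\|\leq L$. Let $\mathcal F$ be the set of positive semidefinite Hermitian forms $G$ on $R_\ell$ with $G(1)=1$ and $G(x_ju)\leq L^2G(u)$ for all $j$ and $u\in R_{\ell-1}$. It is compact, and it contains $G_v(f)=\|f(a)v\|^2$ for every unit vector $v$. Let $s(G)$ be the least eigenvalue of $G$ on $\operatorname{span}\cW$, so that $s(G_v)$ is the least eigenvalue of $\Gamma(\hat v)$. Let $\mathcal F_0$ be the zero set in $\mathcal F$ of the continuous function
\[
G\mapsto s(G)+\min_{\lambda\in\Lambda}G(P-\lambda).
\]
It suffices to show that each $G\in\mathcal F_0$ has an open neighborhood which contains no $G_v$, except with exponentially small probability. Indeed, finitely many such neighborhoods cover $\mathcal F_0$, and outside their union the function has a positive lower bound.

Fix $G\in\mathcal F_0$. Its kernel $I$ satisfies the assumptions of Lemma \ref{Algebra}(2). For the rest of the proof, $T_j(t)$ and $\hat v\in\C^h\otimes\C^N$ refer to the linearization built from this $I$. Since $G$ is positive definite on $R_\ell/I$, there is an $M'$ with $1/M'\leq\Gamma(\hat v)\leq M'$ whenever $G_v$ is close to $G$.

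The $\mu_j$ have no atoms. So there is an open set $\mathcal O\subseteq\R$ that contains the finitely many exceptional $t$ of Lemma \ref{Algebra}(2) and, for large $N$, at most $N/(2kh)$ entries of each $D_j$. Put
\[
V_j=\{\xi\in\C^h\otimes\C^N:T_j(t_{ji})\xi(i)=0\text{ whenever }t_{ji}\notin\mathcal O\}.
\]
By Lemma \ref{Rows}, $\dist(U_j^*\hat v,V_j)$ tends to $0$ as $G_v\to G$, uniformly in $N$. Since $h'\leq h<kh'$,
\[
\sum_j\codim V_j\geq kh'\Big(N-\frac N{2kh}\Big)\geq hN+\frac N2.
\]
Choose $V_j'\supseteq V_j$ with $\sum_j\codim V_j'=hN$. We apply Theorem \ref{Subspaces} to the $V_j'$, with $K=K(h,k,M')$.

Let $y$ be the component of $z$ in $\bigoplus_j(V_j'\ominus V_j)$. This space has dimension at least $N/2$, and under any admissible $\gamma_\omega$ the covariance of $y$ is at least $1/K$. By Lemma \ref{Gauss}(1) with $\theta=e^{-3}$, the set $\cE_\omega=\{|y|^2>1/(41K)\}$ has measure at least $1-e^{-N}$. Take $\tau=1/(2K)$, and fix $\rho\leq1/K$ with $4k\rho^2<1/(41K)$. If $G_v$ is close enough to $G$, then $\dist(U_j^*\hat v,V_j)\leq\tau^{3/2}\rho$, so $\xi=\hat v$ satisfies \eqref{Hyp}. But then \eqref{Concl} would give $|y|^2\leq4k\rho^2$, which is impossible in $\cE_\omega$. So the probability that such a $v$ exists is at most $CN^Ke^{-N/2}$.
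\end{proof}

We return to the standard linearization. Fix $M$ as in Proposition \ref{Nondeg}, and let $K_0=K(n,k,M)$ be given by Theorem \ref{Subspaces}. Call $(\lambda,\omega)$ \emph{admissible} if $\lambda\in\Lambda$ and $\omega$ is $K_0$-admissible for the spaces $V_j(\lambda)$. Under the corresponding measure $\gamma_{\lambda,\omega}$, the rows $\xi_j(i)$ are independent with covariances $F_j(t_{ji})$, where
\[
F_j(t)=(\omega_j)_{E_j(\lambda,t)}^{-1}\in M_n(\C).
\]

\begin{proposition}\label{Frames}
There is a $K$ such that the following holds for $N\geq K$, $\tau,\rho\in(0,1/K]$ and $\eps>0$. For each admissible pair, let $\cE_{\lambda,\omega}$ be a Borel set of $\gamma_{\lambda,\omega}$-measure at least $1-\eps$. Outside an event of probability at most
\begin{equation}\label{Prob}
(N/\tau\rho)^Ke^{K\tau N}\eps+e^{-N/K},
\end{equation}
for every $\lambda\in\Lambda$ and every unit vector $v$ with $\|(X_N-\lambda)v\|\leq\tau^2\rho$, there are an admissible pair $(\lambda',\omega)$ with $|\lambda'-\lambda|\leq\rho$ and a point of $\cE_{\lambda',\omega}$ that satisfy \eqref{Concl} with $\xi=\hat v$.
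\end{proposition}
\begin{proof}
Take a $\tau^2\rho$-net in $\Lambda$ with at most $C(\tau^2\rho)^{-2}$ points, and apply Theorem \ref{Subspaces} at each of them. If $\lambda'$ is the point nearest to $\lambda$, then \eqref{Standard} gives $\dist(U_j^*\hat v,V_j(\lambda'))\leq2C\tau^2\rho\leq\tau^{3/2}\rho$. The other condition in \eqref{Hyp} holds by Proposition \ref{Nondeg}.
\end{proof}

Admissibility bounds the average of $F_j$. Thickness turns this into a pointwise bound.

\begin{lemma}\label{Bounded}
Suppose that $D_j$ is thick, and let $K_1>0$. There is a $c>0$ with the following property. Let $\mu$ be either $\mu_j$, or the eigenvalue distribution of $D_j$ for a sufficiently large $N$. Let $\lambda\in\Lambda$, and let $0\leq\omega_j\leq K_1$ be positive definite on $E_j(\lambda,t)$ for all $t\in\supp\mu$, with $\int\Tr F_j\,d\mu\leq K_1$. Then $\omega_j\geq c$ on $E_j(\lambda,t)$, and hence $F_j(t)\leq1/c$, for all $t\in\supp\mu$.
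\end{lemma}
\begin{proof}
Suppose that a unit vector $\phi\in E_j(\lambda,t)$ has $\langle\phi,\omega_j\phi\rangle\leq c$. For $|s|\leq L$, the space $E_j(\lambda,s)$ contains a unit vector $\phi_s$ within $C|s-t|$ of $\phi$. Then $\langle\phi_s,\omega_j\phi_s\rangle\leq2c+C|s-t|^2$, and $\Tr F_j(s)$ is at least the reciprocal of this number. Hence
\[
\int\frac{\mu(ds)}{2c+C|s-t|^2}\leq K_1.
\]
If the lemma failed, this would hold along a sequence with $c\to0$, $\mu\to\mu_j$ weakly and $t\to t_*\in\supp\mu_j$. Pass to the limit with $c$ replaced by a fixed positive number, and then let that number decrease to $0$. This gives $\int|s-t_*|^{-2}\mu_j(ds)<\infty$, contrary to \eqref{Thick}.
\end{proof}

There is a unique expansion $P=p_0(x_1)+\sum_wp_w(x_1)\,w$, where $w$ runs over the nonempty words that do not begin with $x_1$. Put
\[
\kappa(t)=\sum_w|p_w(t)|^2,\qquad t\in\R.
\]
This is a nonzero polynomial. It vanishes at $t$ exactly when $P=(x_1-t)Q+\mathrm{const}$ for some $Q\in R$.

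\begin{definition}
Let $\mathcal S_N(K)$ be the set of real rational functions $\sigma$ of degree at most $K$, without real poles, such that
\[
\sigma\geq\kappa/K\text{ on }[-L,L],\qquad\frac1N\sum_i\sigma(c_i)\leq K.
\]
If $D_1$ is thick, we also require $\max_i\sigma(c_i)\leq K$.
\end{definition}

\begin{theorem}\label{Main}
Let $P$ be noncomposite and involve at least two variables, let the $\mu_j$ be atomless, and let $\Lambda\subseteq\C\setminus\Sigma_P$ be compact. There is a $K$ such that the following holds for $N\geq K$, $\tau,\rho\in(0,1/K]$ and $\eps>0$. For each $\sigma\in\mathcal S_N(K)$, let $\cE_\sigma\subseteq\C^N$ be a Borel set with $\P(g_\sigma\notin\cE_\sigma)\leq\eps$. Then, outside an event of probability at most
\[
(N/\tau\rho)^Ke^{K\tau N}\eps+e^{-N/K},
\]
every unit vector $v$ with $\min_{\lambda\in\Lambda}\|(X_N-\lambda)v\|\leq\tau^2\rho$ is within Euclidean distance $\rho$ of some $\cE_\sigma$.
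\end{theorem}
\begin{proof}
For an admissible pair $(\lambda,\omega)$, put $\sigma(t)=F_1(t)_{\emptyset\emptyset}$. Under $\gamma_{\lambda,\omega}$, the column $\emptyset$ of $N^{-1/2}\xi_1$ has the law of $g_\sigma$. The same column of $N^{-1/2}\hat v$ is $v$. So the theorem follows from Proposition \ref{Frames}, once we check that $\sigma\in\mathcal S_N(K)$ for large $K$.

The matrix $T=T_1(t)$ is affine in $t$ and has rank $r$ for all $t$, and
\[
F_1(t)=\omega_1^{-1}-\omega_1^{-1}T^*(T\omega_1^{-1}T^*)^{-1}T\omega_1^{-1}.
\]
So $\sigma$ is rational of degree at most $2r$, without real poles. The upper bounds on $\sigma$ follow from admissibility and Lemma \ref{Bounded}.

For the lower bound, let $|t|\leq L$ and $\kappa(t)>0$. There is a unique functional $\phi$ on $R_\ell$ with $\phi(x_1u)=t\phi(u)$ for $u\in R_{\ell-1}$ and
\[
\phi(1)=\kappa(t),\qquad\phi(w)=(\lambda-p_0(t))\,\overline{p_w(t)}
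\]
for the nonempty words $w$ not beginning with $x_1$. It vanishes on $P-\lambda$, so $\phi\in E_1(\lambda,t)$. Moreover $\|\phi\|^2\leq C\kappa(t)$. Since $\omega_1\leq K_0$, we get $\sigma(t)\geq|\phi(1)|^2/(K_0\|\phi\|^2)\geq\kappa(t)/(CK_0)$.
\end{proof}

The choice $\tau=1/N$, $\rho=N^{-b}$ gives the statement in the introduction.

\begin{remark}
The exceptional set cannot be removed. For $P=x_1x_2x_1$ and $c_i=0$, the $i$th coordinate vector is an eigenvector with eigenvalue $0\in\Sigma_P$. On the other hand, little is lost by excluding composite polynomials. Any polynomial involving two or more variables is $f(Q)$ with $Q$ noncomposite, and each eigenspace of $f(Q(a))$ contains an eigenvector of $Q(a)$. So the results for $Q$ describe the eigenvectors of all geometrically simple eigenvalues of $f(Q(a))$ in a compact set disjoint from $f(\Sigma_Q)$.
\end{remark}

\subsubsection{Delocalization of Eigenvectors}

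We write $v_S$ for the restriction of $v$ to a set $S$ of coordinates.

\begin{theorem}\label{Deloc}
Under the assumptions of Theorem \ref{Main}, let $b,\delta>0$. There is a $K'$ such that, for large $N$ and with probability at least $1-N^{-b}$, every unit eigenvector $v$ of $X_N$ with eigenvalue in $\Lambda$ has the following properties.
\begin{enumerate}
\item $\|v_S\|\geq|S|/(K'N)$ for every $S\subseteq\{i:\kappa(c_i)\geq\delta\}$ with $|S|\geq K'\log N$.
\item If $D_1$ is thick, then $\max_i|v(i)|^2\leq K'N^{-1}\log N$.
\item If $D_1$ is thick and at most $N^b$ deterministic matrices $O$ with $\|O\|\leq1$ are given in advance, then there is a $\sigma\in\mathcal S_N(K)$, depending on $v$, such that for all of them
\[
\Big|\langle v,Ov\rangle-\frac1N\Tr O\sigma(D_1)\Big|\leq K'\sqrt{\frac{\log N}N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem \ref{Main} with $\tau=1/N$, $\rho=N^{-2}$ and $\eps=N^{-4K-b-1}$. An error of $N^{-2}$ in $v$ only changes the constant in each assertion. So it suffices to prove them for $g_\sigma$, with probability $1-\eps$, uniformly in $\sigma\in\mathcal S_N(K)$.

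For (1), let $|S|=m$ and apply Lemma \ref{Gauss}(1) with $s=\delta/(KN)$ and $\theta=e^{-3}m/N$. The probability that some such $S$ has $\|(g_\sigma)_S\|^2\leq e^{-3}\delta m^2/(KN^2)$ is at most
\[
\binom Nm\Big(\frac m{e^2N}\Big)^m\leq e^{-m}.
\]
Now sum over $m\geq K'\log N$. If $D_1$ is thick, the covariance of $g_\sigma$ is at most $K/N$. Then (2) follows from $\P(|g_\sigma(i)|^2>Ku/N)\leq e^{-u}$, and (3) follows from Lemma \ref{Gauss}(2) with $\theta$ a large multiple of $\sqrt{\log N/N}$.
\end{proof}

\subsubsection{The Limiting Gaussian Wave}

For $\lambda\in\Lambda$, we consider the system
\begin{equation}\label{System}
\int F_j(t)\,\mu_j(dt)=\Gamma\quad(1\leq j\leq k),\qquad\sum_j\omega_j=(k-1)\Gamma^{-1},\qquad\Gamma_{\emptyset\emptyset}=1.
\end{equation}
The unknowns are $n\times n$ matrices $\Gamma>0$ and $\omega_j\geq0$, where $\omega_j$ is required to be positive definite on $E_j(\lambda,t)$ for all $t\in\supp\mu_j$. As before, $F_j(t)=(\omega_j)_{E_j(\lambda,t)}^{-1}$. For any such $\omega_j$ we have $\Tr\omega_jF_j(t)=n-r$, and therefore
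\begin{equation}\label{TraceId}
\sum_j\int\Tr\omega_jF_j\,d\mu_j=k(n-r)=(k-1)n.
\end{equation}

\begin{example}
Let $P=x_1+x_2$, $k=2$ and $\lambda\in\R$. Suppose that the scalar subordination functions of $\mu_1\boxplus\mu_2$ have nonreal boundary values $w_1,w_2$ at $\lambda$, so that
\[
\int\frac{\mu_j(dt)}{w_j-t}=\frac1{w_1+w_2-\lambda},\qquad j=1,2.
\]
Put $b_j=\int|t-w_j|^{-2}\mu_j(dt)$. Taking imaginary parts gives $b_1^{-1}+b_2^{-1}=|w_1+w_2-\lambda|^2$. In the coordinates $\phi(x_1-w_1)$, $\phi(x_2-w_2)$, these three identities say that the forms $\langle\phi,\omega_j\phi\rangle=b_j|\phi(x_j-w_j)|^2$ solve \eqref{System}. The profile is $F_1(t)_{\emptyset\emptyset}=b_1^{-1}|t-w_1|^{-2}$.
\end{example}

We now show that \eqref{System} determines the covariances. Uniqueness statements in a similar spirit, for eigenstates of free group algebras, go back to Paschke \cite{Paschke}.

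\begin{proposition}\label{Unique}
Any two solutions $(\omega,\Gamma)$ and $(\omega',\Gamma')$ of \eqref{System} with the same $\lambda\in\Lambda$ satisfy $F_j=F_j'$ on $\supp\mu_j$ for all $j$.
\end{proposition}
\begin{proof}
Put $Z=\Gamma^{-1}$ and $Z'=\Gamma'^{-1}$. For $s>0$, let $Z^s=Z+sZ'$ and $\omega_j^s=\omega_j+s\omega_j'$, and let $F_j^s$ correspond to $\omega_j^s$. By \eqref{Var}, for $y\in\C^n$,
\[
\langle Z^sy,F_j^sZ^sy\rangle\leq\langle Zy,F_jZy\rangle+s\langle Z'y,F_j'Z'y\rangle.
\]
The right side integrates to $\langle y,Z^sy\rangle$. Hence $H_j=(Z^s)^{-1}-\int F_j^s\,d\mu_j\geq0$. Since $\sum_j\omega_j^s=(k-1)Z^s$, identity \eqref{TraceId} gives $\sum_j\Tr\omega_j^sH_j=0$. As $0\leq s\omega_j'\leq\omega_j^s$, we get $\Tr\omega_j'H_j=0$ for every $j$. Summing over $j$,
\begin{equation}\label{Stieltjes}
\sum_j\int\Tr\omega_j'F_j^s\,d\mu_j=(k-1)\Tr Z'(Z+sZ')^{-1}\qquad\text{for all }s>0.
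\end{equation}

Each side has the form $\int(s+1/\alpha)^{-1}\mathbf n(d\alpha)$, with $\mathbf n$ compactly supported in $(0,\infty)$. On the right, $\mathbf n$ is $k-1$ times the counting measure of the eigenvalues of $Z'$ relative to $Z$. On the left, it counts the eigenvalues of $\omega_j'$ relative to $\omega_j$ on $E_j(\lambda,t)$, integrated against $\mu_j(dt)$ and summed over $j$. By uniqueness of the Stieltjes transform, the two measures coincide.

Let $\alpha$ be the least point of their support. Then $\Delta=\Gamma-\alpha\Gamma'$ is positive semidefinite of rank $h<n$. Moreover $\Delta_j(t)=F_j(t)-\alpha F_j'(t)\geq0$ for $\mu_j$-almost every $t$, and $\int\Delta_j\,d\mu_j=\Delta$. Comparing the masses of $(\alpha,\infty)$ gives
\begin{equation}\label{Ranks}
\sum_j\int\rank\Delta_j(t)\,\mu_j(dt)=(k-1)h.
\end{equation}

Suppose that $h>0$. Regard the range of $\Delta$ as a space of functionals on $R_\ell$, and let $I$ be their common kernel. It has codimension $h<n$, so $I\supsetneq\C(P-\lambda)$. For each $j$, a polynomial lies in $I$ if and only if it is annihilated by the range of $\Delta_j(t)$ for almost every $t$. This range lies in $E_j(\lambda,t)$, so $x_j(I\cap R_{\ell-1})\subseteq I$. In particular $1\notin I$, since otherwise $I=R_\ell$. Thus Lemma \ref{Algebra}(2) applies. As $\mu_j$ has no atoms, $\rank\Delta_j(t)\leq h-h'$ almost everywhere. The left side of \eqref{Ranks} is then at most $kh-kh'<(k-1)h$, a contradiction.

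So $\Delta=0$. The normalization gives $\alpha=1$, and $F_j=F_j'$ almost everywhere. Both functions are continuous on $\supp\mu_j$.
\end{proof}

When \eqref{System} has a solution, we put $\sigma_\lambda(t)=F_1(t)_{\emptyset\emptyset}$ for $t\in\supp\mu_1$. It depends only on $P$, $\lambda$ and the $\mu_j$, and $\int\sigma_\lambda\,d\mu_1=1$. In the last theorem, the matrices of different sizes may be coupled in any way.

\begin{theorem}\label{Wave}
Under the assumptions of Theorem \ref{Main}, suppose that all the $D_j$ are thick. There is a deterministic compact set $\Lambda_0\subseteq\Lambda$ on which \eqref{System} is solvable, such that $\sigma_\lambda(t)$ is continuous on $\Lambda_0\times\supp\mu_1$ and the following holds almost surely. Whenever $\lambda\in\Lambda$ and unit vectors $v_N$ satisfy $\|(X_N-\lambda)v_N\|\to0$ along a subsequence, we have $\lambda\in\Lambda_0$, and along that subsequence
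\[
\frac1N\sum_{i=1}^N\delta_{(c_i,\sqrt Nv_N(i))}\longrightarrow\mathrm{Law}\big(t,\sqrt{\sigma_\lambda(t)}\,g\big)\qquad\text{weakly},
\]
where $t$ has law $\mu_1$ and $g$ is an independent standard complex Gaussian.
\end{theorem}
\begin{proof}
Consider the solutions $(\lambda,\omega,\Gamma)$ of \eqref{System} with $\lambda\in\Lambda$ and $M^{-1}\leq\Gamma\leq M$. For these, $\omega_j\leq(k-1)M$, and Lemma \ref{Bounded} gives $\omega_j\geq c$ on $E_j(\lambda,t)$ for $t\in\supp\mu_j$. So they form a compact set, on which $F_1\in C(\supp\mu_1,M_n(\C))$ varies continuously. Let $\Lambda_0$ be the projection of this set to $\Lambda$. By Proposition \ref{Unique}, $\lambda\mapsto\sigma_\lambda$ is a function on $\Lambda_0$ with compact graph, so it is continuous.

Let $\varphi_1,\varphi_2,\ldots$ be bounded Lipschitz functions on $\R\times\C$ that determine weak convergence. Fix an integer $p$. For an admissible pair, let $\cE_{\lambda,\omega}$ be the set on which all the quantities
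\[
\Gamma(\xi_j)\quad(j\leq k),\qquad\frac1N\sum_i\varphi_q\big(c_i,\xi_1(i)_\emptyset\big)\quad(q\leq p)
\]
are within $1/p$ of their $\gamma_{\lambda,\omega}$-expectations. The rows are independent, and their covariances are uniformly bounded by Lemma \ref{Bounded}. By Lemma \ref{Gauss}(2) and Hoeffding's inequality, for large $N$ we may take $\eps=e^{-\delta_pN}$ with $\delta_p\in(0,1)$. Apply Proposition \ref{Frames} with $\tau=\delta_p/(2K)$ and $\rho=1/(pK)$. The bound \eqref{Prob} is summable in $N$. So almost surely, for every $p$, the conclusions of Propositions \ref{Nondeg} and \ref{Frames} hold for all large $N$.

On this event, let $\lambda$ and $v_N$ be as in the statement. Letting $p$ grow slowly with $N$, we find admissible pairs $(\lambda_N,\omega^N)$ with $\lambda_N\to\lambda$ such that
\begin{equation}\label{Approx}
\frac1N\sum_iF_j^N(t_{ji})=\Gamma(\hat v_N)+o(1),\qquad\sum_j\omega_j^N\geq(k-1)\Gamma(\hat v_N)^{-1}-o(1),
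\end{equation}
and, for each $q$,
\begin{equation}\label{Emp}
\frac1N\sum_i\varphi_q\big(c_i,\sqrt Nv_N(i)\big)=\frac1N\sum_i\E_g\,\varphi_q\Big(c_i,\sqrt{F_1^N(c_i)_{\emptyset\emptyset}}\;g\Big)+o(1).
\end{equation}

Any subsequence has a further subsequence along which $\omega^N\to\omega$ and $\Gamma(\hat v_N)\to\Gamma$. Then $M^{-1}\leq\Gamma\leq M$ and $\Gamma_{\emptyset\emptyset}=1$. Each $t\in\supp\mu_j$ is a limit of entries of $D_j$, so Lemma \ref{Bounded} gives $\omega_j\geq c$ on $E_j(\lambda,t)$. Hence $F_j^N\to F_j$ uniformly on a neighborhood of $\supp\mu_j$, and for large $N$ this neighborhood contains all entries of $D_j$. By \eqref{Approx}, $\int F_j\,d\mu_j=\Gamma$ and $\sum_j\omega_j\geq(k-1)\Gamma^{-1}$. By \eqref{TraceId}, the two sides of this inequality have the same trace against $\Gamma>0$, so they are equal.

Thus $(\omega,\Gamma)$ solves \eqref{System} and $\lambda\in\Lambda_0$. The right side of \eqref{Emp} tends to $\E\,\varphi_q(t,\sqrt{\sigma_\lambda(t)}\,g)$. By Proposition \ref{Unique}, this limit does not depend on the subsequence.
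\end{proof}

\end{document}
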